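# Optimal Strategies in Chopstick Auctions with Uniform Object Values: Near-Quadratic Payoffs and Polynomial Time for Linear Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two-player zero-sum conflicts with discrete resources and $n$ battlefields of equal value. Kaźmierowski and Dziubiński compute one payoff of the symmetrized game with $O(n^7)$ arithmetic operations, and then search for a Nash equilibrium (NE) among superpolynomially many strategies. We improve both steps.

A product formula gives a payoff in $O(n^2\log n\log\log n)$ operations for any aggregation function given as a table. This is optimal up to the logarithmic factors. For the majoritarian and the more than opponent aggregation functions, we show that every symmetric mixed strategy has a best response that puts $O(1+D/n)$ resources on each battlefield, where $D$ is the larger budget. As a consequence, an exact NE of these two games can be computed in polynomial time whenever the smaller budget is $O(n)$.

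## 1 Introduction

A party campaigning in many districts, or a bidder taking part in many auctions, has to divide one budget among contests that run in parallel. Such situations are modelled as *conflicts with multiple battlefields* [15]. Each battlefield goes to the player who sends more resources to it, and an aggregation function turns the results into a payoff. Adding up the results gives the Colonel Blotto game [7].

We are mainly interested in two non-linear aggregation functions. Under *more than opponent*, a player needs to win more battlefields than she loses. Under the *majoritarian* function, which is the objective in chopstick auctions [18], she needs to win more than half of them.

Kaźmierowski and Dziubiński [13] solve these games by passing to symmetric strategies, that is, allocations played in a uniformly random order. Their main result, the clash matrix algorithm, computes the payoff from two symmetric strategies with $O(n^7)$ arithmetic operations and $O(n^4)$ memory. However, even with $n+5$ resources per player, as in their experiments, there are $2^{\Omega(\sqrt n)}$ symmetric strategies. They leave the complexity of finding an NE open.

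We obtain three results. Let $D_A,D_B$ be the budgets and let $D=\max(D_A,D_B)$.

1. **Payoffs (Theorem 4.4).** For any aggregation function given as a table, a payoff can be computed with $O(n^2\log n\log\log n)$ operations and $O(n^2)$ memory. In the worst case, $\Omega(n^2)$ operations are necessary.
2. **Best responses (Theorem 5.1).** In the majoritarian game, every symmetric mixed strategy has a best response with at most $\lceil 6D/n\rceil$ resources on each battlefield. In the more than opponent game, the same holds with the bound $3\lceil 8D/n\rceil+20$.
3. **Equilibria (Theorem 6.1).** In these two games, an exact NE can be computed in time $n^{O(1+\lambda)}$, where $\lambda=\min(D_A,D_B)/n$, after a preliminary step polynomial in $n$ and $\log D$.

In particular, the games with $n+d$ resources for fixed $d$, considered in [13], are solvable in polynomial time. We do not obtain polynomial time for unrestricted budgets.

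### 1.1 Related literature

Symmetrization was introduced by Hart [11] for the discrete Colonel Blotto game and extended to general aggregation functions in [13]. With additive payoffs, the zero-sum game can be solved in time polynomial in $n$ and $D$ [1, 5]. Recent work studies the complexity of general-sum and multiplayer variants [6, 17], again with additive payoffs. Behnezhad et al. [4] maximize the probability of reaching a given total value, and give approximation algorithms for strategies with support of bounded size. We know of no earlier improvement of the $O(n^7)$ bound, and of no earlier exact polynomial-time algorithm for our two games with linear budgets.

The closest predecessor of Theorem 5.1 is [13, Proposition 6.2]. It shows, for budgets differing by at most $n$, that a best response need not exceed the opponent's largest assignment by more than one. That bound can grow with each round of best responses, whereas ours depends only on $D/n$. For additive payoffs, the sizes of assignments used in equilibrium are studied in [9]. Our proof uses switchings, a standard double counting technique (see, e.g., [16]).

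The description of payoffs by rook placements is from [13]. Our product formula adapts the factorization theorem of Goldman, Joichi and White [10], and its proof, to boards with ties. Related products of Meixner polynomials count rearrangements of a single multiset [3, 19]. We also use the inclusion–exclusion formula of Kaplansky and Riordan [12] and standard polynomial arithmetic [2, 8].

Sections 2 and 3 introduce the model and its symmetrized version. Section 4 deals with payoffs, Section 5 with best responses, and Section 6 with equilibria. Section 7 concludes.

## 2 Model

Players $A$ and $B$ have integer budgets $D_A,D_B\ge1$ and compete on $n\ge2$ battlefields. Write $\mathbb N=\{0,1,\dots\}$ and $|a|=\sum_i a_i$. A pure strategy of player $C$ is a vector $a\in\mathbb N^n$ with $|a|=D_C$.

When $a$ is played against $b$, battlefield $i$ is *won* if $a_i>b_i$, *tied* if $a_i=b_i$, and *lost* if $a_i<b_i$. Let $k_W$ and $k_L$ be the numbers of battlefields won and lost by $a$. Given an *aggregation function* $f$, player $A$ receives $f(k_W,k_L)$ and player $B$ receives $-f(k_W,k_L)$. Payoffs extend to mixed strategies by expectation. An NE is a pair of mixed strategies that are best responses to each other.

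The more than opponent and majoritarian functions are

$$f_{mto}=\operatorname{sign}(k_W-k_L),\qquad f_{cho}=[k_W>n/2]-[k_L>n/2],$$

where $[\varphi]$ is the indicator of $\varphi$. Both change sign when $k_W$ and $k_L$ are exchanged, so the two players have the same objective. Both are *monotone*: raising a player's assignment never lowers her payoff.

## 3 Symmetrized model

An *arrangement* of a vector $b$ is one of the $n!$ orderings $p=(p_1,\dots,p_n)$ of its coordinates, where equal coordinates are treated as distinguishable. The *symmetric strategy* $\sigma(b)$ plays a uniformly random arrangement of $b$. A *symmetric mixed strategy* is a mixture of symmetric strategies.

Let $h(k_W,k_L)$ be the number of arrangements of $b$ against which $a$ wins $k_W$ battlefields and loses $k_L$. The payoff of $a$ against $\sigma(b)$ is

$$\Pi_f(a,b)=\frac1{n!}\sum_{k_W,k_L}h(k_W,k_L)\,f(k_W,k_L).\tag{1}$$

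It does not depend on the order of the coordinates of $a$, so it is also the payoff of $\sigma(a)$ against $\sigma(b)$. We use (1) for vectors with any totals.

**Observation 3.1.** *A player with budget $D\le n^2$ has at least $2^{\lfloor\sqrt D\rfloor-1}$ symmetric strategies.*

*Proof.* Let $k=\lfloor\sqrt D\rfloor\le n$. Assign the elements of any subset of $\{1,\dots,k-1\}$ to distinct battlefields. Put the remaining resources, of which there are at least $k$, on one more battlefield. Different subsets give different symmetric strategies. ∎

## 4 Computing payoffs from symmetric strategies

Fix sorted vectors $a,b\in\mathbb N^n$. By (1), it suffices to compute $h$.

### 4.1 Clash matrix

The *clash matrix* [13] has entries $\operatorname{sign}(a_i-b_j)$. Let $W$, $T$ and $L$ be the sets of cells with entries $1$, $0$ and $-1$. Arrangements correspond to placements of $n$ rooks on this matrix. Throughout, no two rooks may share a row or a column.

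Let $\rho(w,u)$ be the number of placements of $w+u$ rooks with $w$ in $W$ and $u$ in $T$. Then

$$\sum_{k_W,k_L}h(k_W,k_L)X^{k_W}Z^{\,n-k_W-k_L}=\sum_{w+u\le n}\rho(w,u)\,(n-w-u)!\,(X-1)^w(Z-1)^u.\tag{2}$$

To see this, give a rook weight $1+(X-1)$ in $W$, weight $1+(Z-1)$ in $T$, and weight $1$ in $L$. Expanding the product of the weights of a full placement selects a subset of its rooks in $W\cup T$. Each placement of $w+u$ rooks is contained in $(n-w-u)!$ full placements.

### 4.2 Product formula

Write $(t)_k=t(t-1)\cdots(t-k+1)$. For each value $v$ occurring in $a$, let $\alpha_v$ and $\beta_v$ be its multiplicities in $a$ and $b$. Define

$$\delta_v=\#\{j:b_j<v\}-\#\{i:a_i<v\},$$

$$Q_v(t,\theta)=\sum_{u=0}^{\alpha_v}\binom{\alpha_v}{u}(\beta_v)_u\,(t+\delta_v)_{\alpha_v-u}\,\theta^u.$$

**Proposition 4.1.** *As polynomials in $t$ and $\theta$,*

$$\sum_{w+u\le n}\rho(w,u)\,(t)_{n-w-u}\,\theta^u=\prod_vQ_v(t,\theta).\tag{3}$$

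*Proof.* It suffices to consider integers $t\ge n$. Append $t$ new columns to the matrix. We count the placements that have one rook in each row and none in $L$, with weight $\theta$ for each rook in $T$. Choosing first the rooks in the original columns gives the left side.

Now fill the rows in increasing order of $a_i$. When we reach the rows of value $v$, each earlier rook lies in a new column or in a column $j$ with $b_j<v$. Hence exactly $t+\delta_v$ of these columns are free, and all $\beta_v$ columns of value $v$ are free. If $u$ of the next $\alpha_v$ rooks go to $T$, there are $\binom{\alpha_v}{u}(\beta_v)_u(t+\delta_v)_{\alpha_v-u}$ choices, whatever the earlier choices were. This gives the right side. ∎

**Example 4.2.** Take the pair $a=(3,1,0)$, $b=(2,2,0)$ from [13]. The product is

$$(t+\theta)\,t\,(t+1)=(t)_3+4(t)_2+2(t)_1+\theta\big((t)_2+2(t)_1\big).$$

Then (2) equals $2X^2+2X+2XZ$. Thus $h(2,1)=h(1,2)=h(1,1)=2$.

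### 4.3 Algorithm

We compute modulo $n!+1$. All factorials up to $n!$ are invertible, because $(k!)^{-1}\equiv-n!/k!$. Since $0\le h\le n!$, the residues determine $h$.

Over any commutative ring, polynomials of degree at most $N$ can be multiplied with $\mathsf M(N)=O(N\log N\log\log N)$ ring operations [8]. As usual, we choose the bound so that $\mathsf M(N)/N$ is non-decreasing. The next lemma is standard (cf. [2]).

**Lemma 4.3.** *Let $g$ have degree at most $d$, where $d\le N\le n$. Each of the following takes $O(\mathsf M(N))$ operations.*

1. *Given $g(0),\dots,g(d)$, find the coefficients in $g(t)=\sum_kg_k\,(t)_k$ and the values $g(0),\dots,g(N)$.*
2. *Given the coefficients of $g(X)$, find those of $g(X-1)$.*

*Proof.* We have $\sum_tg(t)z^t/t!=e^z\sum_kg_kz^k$ up to degree $N$. So one truncated multiplication by $e^{-z}$ gives the $g_k$, and one by $e^z$ gives the values.

If $g(X)=\sum_i\gamma_iX^i$, then the coefficient of $X^k$ in $g(X-1)$ is

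$$\frac1{k!}\sum_{i\ge k}i!\,\gamma_i\,\frac{(-1)^{i-k}}{(i-k)!}.$$

After reversing the sequence $i!\,\gamma_i$, one multiplication gives all these sums. ∎

The *weight* of a list of factors $Q_v$ is $N=\sum\alpha_v$. Their product has degree at most $N$ in each variable. The *table* of the list consists of the $N+1$ polynomials in $\theta$ obtained from this product at $t=0,\dots,N$. The empty list has product $1$.

> **Algorithm 1: computing $h$**
>
> 1. Compute the table of the list of all factors recursively. For a nonempty list of weight $N$:
>    - Choose a factor $Q_v$ such that the sublists before and after it each have weight at most $N/2$.
>    - Compute their tables. Extend them to $t=0,\dots,N$ by applying Lemma 4.3(1) to the coefficient of each power of $\theta$.
>    - For each $t=0,\dots,N$, compute $Q_v(t,\theta)$ from its definition and multiply the three polynomials in $\theta$.
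> 2. Apply Lemma 4.3(1) to the coefficient of each power of $\theta$ in the final table, and read off $\rho$ from (3).
> 3. Expand the right side of (2) by applying Lemma 4.3(2), first in $X$ and then in $Z$. Read off $h$.

**Theorem 4.4.** *Algorithm 1 computes $h$ with $O(n^2\log n\log\log n)$ arithmetic operations on integers of $O(n\log n)$ bits, and stores $O(n^2)$ such integers. For any $f$ given as a table, $O(n^2)$ further operations give $\Pi_f(a,b)$. For $f_{cho}$, the payoff can be computed with $O(n\log^2n\log\log n)$ operations in total.*

*Proof.* Correctness follows from (1)–(3). A suitable factor in step 1 is the first one at which the cumulative weight exceeds $N/2$.

For a fixed $t$, computing $Q_v(t,\theta)$ takes $O(\alpha_v)$ operations, since the falling factorials can be built incrementally. A call of weight $N$ therefore costs $O(N\mathsf M(N))$, apart from two calls of weight at most $N/2$. The bounds for successive levels of the recursion decrease geometrically, so step 1 costs $O(n\mathsf M(n))$. Steps 2 and 3 use Lemma 4.3 $O(n)$ times. Table sizes decrease geometrically along the recursion stack, which gives the memory bound.

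For $f_{cho}$ we need only the separate distributions of $k_W$ and $k_L$. Setting $Z=1$ in (2) shows that the first depends only on the numbers $\rho(w,0)$. We may therefore set $\theta=0$ in (3), which gives the product of $n$ linear factors of [10]. Split these factors into halves recursively, extend the values by Lemma 4.3(1), and multiply pointwise. This costs $O(\mathsf M(n)\log n)$. Steps 2 and 3 now use Lemma 4.3 once each. Exchanging $a$ and $b$ gives the distribution of $k_L$. ∎

With schoolbook multiplication, Algorithm 1 still needs only $O(n^3)$ operations.

**Observation 4.5.** *An algorithm that computes $\Pi_f(a,b)$ for every table $f$ must read at least $\binom n2$ entries of $f$ in the worst case.*

*Proof.* Take $a=b=(0,1,\dots,n-1)$, and let $k,l\ge1$ with $k+l\le n$. Match each value $i<k+l$ against $(i+k)\bmod(k+l)$, and each other value against itself. This gives $k$ wins and $l$ losses. So all $\binom n2$ such entries $f(k,l)$ have nonzero coefficients in (1). ∎

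## 5 Bounding the best response

Define

$$K_{cho}=\lceil6D/n\rceil,\qquad K_{mto}=3\lceil8D/n\rceil+20.$$

**Theorem 5.1.** *Let $f$ be $f_{cho}$ or $f_{mto}$, and let $K$ be the corresponding number above. Against any symmetric mixed strategy of the opponent, a player has a pure best response with at most $K$ resources on each battlefield.*

The bound is optimal up to a constant factor, because the richer player must assign at least $\lceil D/n\rceil$ resources somewhere.

Fix a player $C$ and a symmetric mixed strategy of her opponent. Let $V_f(a)$ be her payoff from a vector $a$. It is a convex combination of numbers $\Pi_f(a,b)$ with $|b|\le D$, so it is invariant under permutations of $a$.

Call $a\in\mathbb N^n$ *optimal* if it maximizes $V_f$ subject to $|a|\le D_C$. It suffices to find an optimal vector with all coordinates at most $K$. Since $nK\ge D$, unused resources can then be added without exceeding $K$, and by monotonicity the vector stays optimal.

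In both games we lower a large assignment $a_1$ and raise a randomly chosen smaller one. We compare the result with

$$\hat a=(\infty,a_2,\dots,a_n),$$

which always wins battlefield 1 and is at least as good as $a$. To *switch* $i$ and $j$ in an arrangement $p$ is to exchange $p_i$ and $p_j$. Switchings will relate the arrangements in which the change hurts to those in which it helps. We write $z^+=\max(z,0)$.

### 5.1 Majoritarian aggregation

Let $K=K_{cho}$, $|a|\le D$ and $a_1>K$. The set $J=\{j:a_j\le K\}$ is nonempty. For $j\in J$ and $x\in\{1,\dots,K\}$, obtain $a^{j,x}$ from $a$ by setting

$$a^{j,x}_1=\max(a_j,K+1-x),\qquad a^{j,x}_j=\max(a_j,x).$$

Both new coordinates are at most $K$, and their sum is at most $a_j+K+1\le a_j+a_1$. Thus $|a^{j,x}|\le|a|$, and $a^{j,x}$ has fewer coordinates above $K$ than $a$ has.

**Lemma 5.2.** *For every $b\in\mathbb N^n$ with $|b|\le D$, the average of $\Pi_{f_{cho}}(a^{j,x},b)$ over all $j$ and $x$ is at least $\Pi_{f_{cho}}(\hat a,b)$.*

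*Proof.* We have

$$f_{cho}+1=\big[k_W\ge\lfloor n/2\rfloor+1\big]+\big[n-k_L\ge\lceil n/2\rceil\big].$$

Not losing against $b_i$ is the same as winning against $b_i-1$. So it suffices to prove the inequality for the payoff $[k_W\ge\tau]$, where $\tau$ is an integer with $n/2\le\tau\le n/2+1$, and for $b\in\mathbb Z^n$ with $\sum_ib_i^+\le D$.

Given an arrangement $p$, call a battlefield *open* if $\hat a$ does not win it. Let $E_k$ be the set of arrangements in which $\hat a$ wins exactly $k$ battlefields. Put $c_i=\min(p_i^+,K)$, so that $\sum_ic_i\le D$. Let $\Delta(p,j)$ be the change in payoff against $p$ from $\hat a$ to $a^{j,x}$, summed over $x$. We must show that $\sum_{p,j}\Delta(p,j)\ge0$.

*Step 1: the changes in payoff.* If $p_1<a_j$, then $a^{j,x}$ wins battlefield 1 for every $x$. Otherwise it fails to win it for exactly the $c_1$ largest values of $x$. A won battlefield $j$ stays won. An open battlefield $j$ becomes won except for the $c_j$ smallest values of $x$. This gives three types of pairs $(p,j)$ with $j\in J$.

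| Type | Condition | Change |
|---|---|---|
| I | $p\in E_\tau$, $j$ won | $\Delta=-[p_1\ge a_j]\,c_1$ |
| II | $p\in E_{\tau-1}$, $j$ open | $\Delta\ge K-c_j-[p_1\ge a_j]\,c_1$ |
| III | $p\in E_\tau$, $j$ open, $p_1\ge a_j$ | $\Delta=-(c_1+c_j-K)^+$ |

For all other pairs, $\Delta\ge0$.

*Step 2: types I and II.* These are exactly the pairs for which $\tau-2$ battlefields other than $1$ and $j$ are won. Switching $1$ and $j$ is an involution on this set. Hence, over this set, the sum of $[p_1\ge a_j]c_1$ equals the sum of $[p_j\ge a_j]c_j$. The latter is the sum of $c_j$ over type II. Types I and II together therefore contribute at least

$$\sum_{p\in E_{\tau-1}}\ \sum_{j\in J\text{ open}}(K-2c_j).$$

An open battlefield outside $J$ has $c_j=K$, so including these battlefields only lowers the inner sum. There are $n-\tau+1\ge n/2$ open battlefields in all. The contribution is thus at least

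$$|E_{\tau-1}|\,(Kn/2-2D)\ge|E_{\tau-1}|\,D.\tag{4}$$

*Step 3: type III.* Let $-R$ be the total contribution of type III, and define

$$\omega(u,v)=\big(1+\operatorname{sign}(u-v)\big)(u+v-K)^+.$$

Type III is also closed under switching $1$ and $j$. So $R$ is the sum of $\omega(c_1,c_j)$ over the pairs of type III.

Consider such a pair with $\omega(c_1,c_j)>0$. Then $p_1\ge c_1>K/2$. At most $2D/K\le n/3$ coordinates of $a$ exceed $K/2$, and $a_1$ is one of them. Hence at least $\tau-n/3\ge n/6$ won battlefields $i$ have $a_i\le K/2$, and each of them differs from $1$ and $j$.

Switching $1$ and such an $i$ makes $i$ open, and so gives an arrangement $p'\in E_{\tau-1}$. The map $(p,i,j)\mapsto(p',i,j)$ is injective, and it moves the number $c_1$ to position $i$. Therefore

$$\frac n6R\le\sum_{p\in E_{\tau-1}}\sum_{i\ne j}\omega(c_i,c_j)=\sum_{p\in E_{\tau-1}}\sum_{i\ne j}(c_i+c_j-K)^+,$$

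where the inner sums run over ordered pairs. Since $(K-c_i)(K-c_j)\ge0$, each term on the right is at most $c_ic_j/K$. It follows that

$$R\le|E_{\tau-1}|\,\frac{6D^2}{nK}\le|E_{\tau-1}|\,D.$$

Together with (4), this proves the lemma. ∎

*Proof of Theorem 5.1 for $f_{cho}$.* Take an optimal vector $a$ with the fewest coordinates above $K$. If it has one, we may assume $a_1>K$. Average Lemma 5.2 over the opponent's strategy. It follows that some $a^{j,x}$ is also optimal, which contradicts the choice of $a$. ∎

### 5.2 More than opponent aggregation

The argument above needs many won battlefields to switch with. Under $f_{mto}$, a close contest may consist almost entirely of ties. We handle this with auxiliary functions that count any outcome with few losses as a victory. For $\kappa\in\mathbb N$, let

$$f_\kappa(k_W,k_L)=\begin{cases}1&\text{if }k_L<\kappa,\\ \operatorname{sign}(k_W-k_L)&\text{otherwise.}\end{cases}$$

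Each $f_\kappa$ is monotone, $f_\kappa\le f_{\kappa+1}$, and $f_0=f_{mto}$.

From now on, $x=\lceil8D/n\rceil$ and $\eta=n/8$. Let $N_y(a)$ be the number of coordinates of $a$ that are at least $y$. Note that

$$N_x(a)\le\eta\quad\text{whenever }|a|\le D.\tag{5}$$

**Lemma 5.3.** *Let $a,b\in\mathbb N^n$ with $|a|,|b|\le D$, and let $y$ be an integer with $x\le y\le a_1$. Put $r=N_y(a)$ and $J=\{j:a_j<y\}$. For $j\in J$, obtain $a^j$ from $a$ by lowering $a_1$ to $y$ and adding $x$ to $a_j$. Suppose that either*

- *(a) $\kappa=\kappa'=0$ and $N_x(a)\ge4r$, or*
- *(b) $\kappa\ge2r$ and $\kappa'=\kappa+1$.*

*Then the average of $\Pi_{f_{\kappa'}}(a^j,b)$ over $j\in J$ is at least $\Pi_{f_\kappa}(\hat a,b)$.*

*Proof.* By (5), $r\le\eta$, so $J$ is nonempty. Call $k_W-k_L$ the *margin*. Since

$$f_\kappa+1=\sum_{s\in\{0,1\}}[\,k_W-k_L\ge s\ \text{ or }\ k_L<\kappa\,],$$

we can treat each $s\in\{0,1\}$ separately. Say that $\hat a$ *succeeds* against $p$ if its margin is at least $s$ or it loses fewer than $\kappa$ battlefields. Define success for $a^j$ in the same way, with $\kappa'$ in place of $\kappa$.

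If $\hat a$ succeeds against $p$, let $\operatorname{loss}(p)$ be the number of $j\in J$ for which $a^j$ fails. If $\hat a$ fails, let $\operatorname{gain}(p)$ be the number of $j\in J$ for which $a^j$ succeeds. We must show that the total gain is at least the total loss. Below, outcomes and the numbers $k_W,k_L$ refer to $\hat a$ unless stated otherwise.

*Step 1: critical arrangements.* Passing from $\hat a$ to $a^j$ can worsen only battlefield 1, and only if $p_1\ge y$. It lowers the margin by at most 2 and adds at most one lost battlefield. So, under either (a) or (b), a positive loss requires

$$p_1\ge y,\qquad k_L\ge\kappa,\qquad k_W-k_L\in\{s,s+1\}.$$

Call such arrangements *critical*. For a critical $p$, divide $J$ into four groups:

- $w$ won battlefields;
- $t$ tied battlefields;
- $\ell$ *narrowly lost* battlefields, with $a_j<p_j<a_j+x$;
- $m$ *heavily lost* battlefields, with $p_j\ge a_j+x$.

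Adding $x$ raises the margin by 1 on a tied battlefield and by 2 on a narrowly lost one. Hence

$$\operatorname{loss}(p)\le\begin{cases}w+t+m&\text{for margin }s,\\ w+m&\text{for margin }s+1.\end{cases}\tag{6}$$

Consider the battlefields that are heavily lost, or that lie outside $J$ and are not won. Each has $p_i\ge x$. Battlefield 1 also has $p_1\ge x$ and is not among them. By (5), there are at most $\eta-1$ of them. In particular $\eta\ge1$, and

$$m\le\eta,\qquad k_L\le\ell+\eta,\qquad t+\ell\ge n-k_W-\eta+1.\tag{7}$$

Exactly $r\le\eta$ battlefields lie outside $J$, including battlefield 1. Therefore

$$k_W-r\le w\le k_W-1,\qquad w+t\ge n-k_L-\eta.\tag{8}$$

*Step 2: switching.* For a critical $p$, call $i\in J$ *admissible* if it is won, or if it is tied and the margin is $s$. Let $p^i$ be obtained by switching $1$ and $i$. Since $p_i\le a_i<y\le p_1$, battlefield $i$ becomes lost, and the assignment $y$ wins battlefield 1 against $p^i$. The margin of $\hat a$ falls below $s$ and its number of losses increases, so $\hat a$ fails against $p^i$. There are three cases.

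| Margin at $p$ | Battlefield $i$ | Margin at $p^i$ | Lower bound on $\operatorname{gain}(p^i)$ |
|---|---|---|---|
| $s$ | won | $s-2$ | $\ell$ |
| $s$ | tied | $s-1$ | $t+\ell-1$ |
| $s+1$ | won | $s-1$ | $t+\ell$ |

An arrangement $p'$ equals $p^i$ for at most $\eta$ pairs $(p,i)$. Indeed, $i$ must satisfy $p'_i\ge y$, and $p'$ and $i$ determine $p$. Define

$$\operatorname{credit}(p)=\frac1\eta\sum_{i\text{ admissible}}\operatorname{gain}(p^i).$$

The total gain is then at least the total credit of the critical arrangements. It remains to compare credit with loss.

*Step 3: margin $s$.* Here $k_L\le n/2$ and $k_W\le(n+1)/2$. By (7) and (8),

$$w+t\ge3\eta,\qquad t+\ell\ge3\eta+\tfrac12,\qquad w\le k_L\le\ell+\eta.$$

As $\eta\ge1$, we have $t+\ell-1\ge\frac52\eta$. The table and (6) give

$$\operatorname{credit}(p)-\operatorname{loss}(p)\ge\frac{w\ell}{\eta}+\frac32t-w-\eta.$$

The right side is nonnegative in each of the following cases.

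- If $\ell\ge2\eta$, it is at least $w+t-\eta$.
- If $\eta\le\ell<2\eta$, it is at least $\frac32t-\eta$, and $t>\eta$.
- If $\ell<\eta$, then $t>2\eta$ and $w<2\eta$, so $\frac32t>w+\eta$.

*Step 4: margin $s+1$.* Let $\mathcal C$ be the set of critical arrangements with this margin, which we may assume to be nonempty. For $p\in\mathcal C$ we have $k_W\le n/2+1$, so (7) gives $t+\ell\ge3\eta$. Thus $\operatorname{credit}(p)\ge3w$. Using (6), (8) and $m\le k_L<k_W$, we get

$$\operatorname{credit}(p)-\operatorname{loss}(p)\ge2w-m\ge k_W-2r.$$

It suffices to show that the average of $k_W$ over $\mathcal C$ is at least $2r$. Under (b) this is immediate, since $k_W>k_L\ge\kappa\ge2r$.

Assume (a). Pair each battlefield $i\ne1$ having $a_i\ge x$ with its own battlefield $i'$ having $a_{i'}<x$. This is possible by (5). If $i$ and $i'$ are both tied, switching them makes $i$ won and $i'$ lost. This preserves the margin and $p_1$. As $\kappa=0$, the new arrangement is again in $\mathcal C$.

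Thus, within $\mathcal C$, the arrangements with neither member of a given pair tied are at least as numerous as those with both tied. On average, each pair therefore contributes at least 1 to $k_W+k_L$. Battlefield 1 also contributes 1. So the average of $k_W+k_L$ is at least $N_x(a)\ge4r$. Since $k_W>k_L$, the average of $k_W$ is at least $2r$. ∎

*Proof of Theorem 5.1 for $f_{mto}$.* Write $V_\kappa$ for $V_{f_\kappa}$. Averaging Lemma 5.3 over the opponent's strategy shows that, under its assumptions, $V_{\kappa'}(a^j)\ge V_\kappa(a)$ for some $j$.

Take an optimal vector $a$ with the smallest total. Suppose it has a coordinate above $3x+20$, which we may assume to be $a_1$. Put $z=2x+20$ and $q=N_z(a)\ge1$.

If $N_x(a)\ge4q$, apply Lemma 5.3(a) with $y=z$. It gives an optimal vector with total $|a|-a_1+z+x<|a|$, a contradiction.

Now suppose $N_x(a)<4q$. Apply Lemma 5.3(b) with $y=x$ and $\kappa=2N_x(a)$. The resulting vector $a'$ has one coordinate lowered from at least $z$ to $x$, and one raised from below $x$ into the interval $[x,2x)$. Hence

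$$|a'|\le|a|-20,\qquad N_z(a')=N_z(a)-1,\qquad N_x(a')=N_x(a)+1.$$

Since $V_\kappa$ is non-decreasing in $\kappa$, we also have $V_{2N_x(a')}(a')\ge V_{2N_x(a)}(a)$.

Perform this step $q$ times in all, each time moving a coordinate of size at least $z$ to the first position. Let $a^*$ be the final vector and set $\kappa=2N_x(a^*)$. Then

$$|a^*|\le|a|-20q,\qquad\kappa=2\big(N_x(a)+q\big)<10q,\qquad V_\kappa(a^*)\ge V_0(a).$$

By (5), $2\kappa\le n$. Obtain $a^{**}$ from $a^*$ by adding one resource to each of $2\kappa$ distinct battlefields. If $a^*$ loses fewer than $\kappa$ battlefields against an arrangement, then $a^{**}$ wins more than $\kappa$ and loses fewer than $\kappa$, so its true payoff is 1. Against any other arrangement, $f_\kappa$ and $f_0$ agree for $a^*$, and monotonicity applies. Therefore

$$V_0(a^{**})\ge V_\kappa(a^*)\ge V_0(a).$$

But $|a^{**}|=|a^*|+2\kappa<|a|$, which contradicts the choice of $a$. ∎

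## 6 Computing Nash equilibria

Let $f$ be $f_{cho}$ or $f_{mto}$, with the corresponding bound $K$. By exchanging the players, assume $D=D_A\ge D_B$, and put $\lambda=D_B/n$. We output a mixed strategy as a list of symmetric strategies with rational probabilities.

> **Algorithm 2: computing an NE**
>
> 1. If $\lfloor D_A/n\rfloor>2\lambda$, return the symmetrized most even allocation for $A$ and any symmetric strategy for $B$.
> 2. Otherwise, list each player's symmetric strategies with all assignments at most $K$.
> 3. Compute the payoffs between the listed strategies using Algorithm 1.
> 4. Solve this zero-sum matrix game by linear programming and return its NE.

**Theorem 6.1.** *For $f_{cho}$ and $f_{mto}$, Algorithm 2 returns an exact NE of the original game. Step 1 takes time polynomial in $n$ and $\log D$. The remaining steps, if reached, take*

$$\binom{n+K}{K}^{O(1)}\le n^{O(1+\lambda)}$$

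*bit operations. In particular, the running time is polynomial in $n$ and $\log D$ whenever $\min(D_A,D_B)=O(n)$.*

*Proof.* Suppose the algorithm stops in step 1. Player $A$ assigns at least $\lfloor D_A/n\rfloor$ resources everywhere. Player $B$ can win or tie at most $D_B/\lfloor D_A/n\rfloor<n/2$ battlefields. So $A$ receives the largest possible payoff whatever $B$ does, and the profile is an NE.

Otherwise, both returned strategies are symmetric mixed strategies. By Theorem 5.1, each player has a pure best response $a$ in the original game with all coordinates at most $K$. The strategy $\sigma(a)$ has the same payoff and is on her list. Hence she has no profitable deviation in the original game.

A listed strategy is determined by the multiplicities of the values $0,\dots,K$. There are $\binom{n+K}{K}>n$ multiplicity vectors, and we enumerate them and keep those with the correct total. The payoffs are multiples of $1/n!$ in $[-1,1]$, so they have $O(n\log n)$ bits. Rational linear programs can be solved exactly in time polynomial in their bit length [14]. With Theorem 4.4, this gives the first bound.

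Finally, $\binom{n+K}{K}\le(n+1)^K$. Since the test in step 1 failed, $D/n<2\lambda+1$, and so $K=O(1+\lambda)$. ∎

**Example 6.2.** Let $D_A=D_B=n+d$ with $0\le d\le n/8$. Then $K_{cho}\le7$ and $K_{mto}\le47$. In the majoritarian game, a listed strategy is determined by the multiplicities of $2,\dots,7$. So each player has at most $(n+1)^6$ listed strategies, out of $2^{\Omega(\sqrt n)}$ symmetric strategies.

The gain extends to all subquadratic budgets.

**Corollary 6.3.** *For $f_{cho}$ and $f_{mto}$, if $n\le D=o(n^2)$, then Algorithm 2 runs in time $2^{o(\sqrt D)}$. This is $S^{o(1)}$, where $S$ is the number of symmetric strategies of the richer player.*

*Proof.* Put $\varepsilon=\sqrt D/n$, which tends to 0. Since $D/n\le K\le47D/n$,

$$\ln\binom{n+K}{K}\le K\ln\big(e(1+n/K)\big)\le47\sqrt D\;\varepsilon\ln\big(e(1+\varepsilon^{-2})\big)=o(\sqrt D).$$

Apply Theorem 6.1 and Observation 3.1. ∎

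## 7 Conclusions

For conflicts with equal battlefield values, we reduced the cost of a symmetrized payoff from $O(n^7)$ arithmetic operations to within logarithmic factors of $n^2$. For the majoritarian and more than opponent games, we showed that assignments of size $O(1+D/n)$ suffice for an exact equilibrium. This gives a polynomial-time algorithm when the smaller budget is linear in $n$.

Our results are worst-case bounds, and we have not evaluated the algorithms experimentally. The constants in Theorem 5.1 are not optimized, and the degree of the polynomial is large, especially for the more than opponent game. It remains open whether these two games can be solved exactly in time polynomial in $n$ and $D$ for all budgets.

## References

1. A. Ahmadinejad, S. Dehghani, M. Hajiaghayi, B. Lucier, H. Mahini, S. Seddighin. From duels to battlefields: Computing equilibria of Blotto and other games. *Mathematics of Operations Research* 44 (2019).
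2. A. V. Aho, K. Steiglitz, J. D. Ullman. Evaluating polynomials at fixed sets of points. *SIAM Journal on Computing* 4 (1975).
3. R. Askey, M. E. H. Ismail. Permutation problems and special functions. *Canadian Journal of Mathematics* 28 (1976).
4. S. Behnezhad, A. Blum, M. Derakhshan, M. Hajiaghayi, C. H. Papadimitriou, S. Seddighin. Optimal strategies of Blotto games: Beyond convexity. *EC* 2019. arXiv:1901.04153.
5. S. Behnezhad, S. Dehghani, M. Derakhshan, M. Hajiaghayi, S. Seddighin. Faster and simpler algorithm for optimal strategies of Blotto game. *AAAI* 2017.
6. M. Bichler, A. Ghosh. The complexity of discrete Colonel Blotto games. arXiv:2612.00487, 2026.
7. É. Borel. La théorie du jeu et les équations intégrales à noyau symétrique. *Comptes Rendus de l'Académie des Sciences* 173 (1921).
8. D. G. Cantor, E. Kaltofen. On fast multiplication of polynomials over arbitrary algebras. *Acta Informatica* 28 (1991).
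9. C. Ewerhart, S. Kaźmierowski. An equilibrium analysis of the Arad–Rubinstein game. arXiv:2403.17139, 2024.
10. J. R. Goldman, J. T. Joichi, D. E. White. Rook theory I: Rook equivalence of Ferrers boards. *Proceedings of the American Mathematical Society* 52 (1975).
11. S. Hart. Discrete Colonel Blotto and General Lotto games. *International Journal of Game Theory* 36 (2008).
12. I. Kaplansky, J. Riordan. The problem of the rooks and its applications. *Duke Mathematical Journal* 13 (1946).
13. S. Kaźmierowski, M. Dziubiński. Efficient method for finding optimal strategies in chopstick auctions with uniform objects values. *AAMAS* 2024. arXiv:2403.16799.
14. L. G. Khachiyan. A polynomial algorithm in linear programming. *Doklady Akademii Nauk SSSR* 244 (1979).
15. D. Kovenock, B. Roberson. Conflicts with multiple battlefields. CESifo Working Paper 3165, 2010.
16. B. D. McKay. Subgraphs of random graphs with specified degrees. *Congressus Numerantium* 33 (1981).
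17. V. Pollatos, A. Kontogiannis. The complexity of computing Nash equilibria in Colonel Blotto games. arXiv:2610.05956, 2026.
18. B. Szentes, R. W. Rosenthal. Three-object two-bidder simultaneous auctions: Chopsticks and tetrahedra. *Games and Economic Behavior* 44 (2003).
19. J. Zeng. Linéarisation de produits de polynômes de Meixner, Krawtchouk et Charlier. *SIAM Journal on Mathematical Analysis* 21 (1990).
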